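# Effective resistance bounds for linear consensus on strongly connected graphs: optimal dependence on the invariant measure and lower bounds for noncommuting weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the linear quadratic (LQ) cost $J(P)$ of linear consensus, where $P$ is an irreducible stochastic $n\times n$ matrix with positive diagonal and invariant measure $\pi$. Put $a=n\pi_{\max}$ and $b=n\pi_{\min}$. Yonaiyama and Sato bounded $J(P)$ by $a^3/b$ times the average effective resistance of the reversiblization $P^*P$, and gave lower bounds when $P^*P=PP^*$. We replace $a^3/b$ by $a^2/\sqrt b$. This factor is optimal, up to an absolute constant, on every class $\beta\le n\pi_u\le\alpha$ with $\alpha\ge2$ and $0<\beta\le1/2$. We then prove lower bounds that need no commutation. For every $P$, a quadratic expression in the effective resistances of one nonlocal reversiblization determines $J(P)$ within a factor $27(a/b)^2$. If the nonzero weights are bounded below and the symmetry group of $P$ has boundedly many orbits, then $J(P)$ has the order of the average effective resistance of the unweighted graph. This covers Cayley graphs of all finite groups.

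**Key words.** Directed graph, Effective resistance, Linear consensus, Reversiblization, Cayley graph

## 1. Introduction

In the linear consensus algorithm, each agent repeatedly replaces its value by a weighted average of the values it can observe. The LQ cost measures the total squared disagreement during this process, and it is also the steady-state disagreement under additive noise. It has been estimated by several methods.

- **Eigenvalues.** Fourier analysis gives its order on abelian Cayley graphs [2]. In continuous time, it is bounded through the spectrum of the symmetric part of the system matrix [10].
- **Hitting times.** For reversible matrices, a weighted version of the cost has an exact formula [5].
- **Effective resistance.** Lovisari, Garin and Zampieri [6] compared the cost of a reversible matrix with an average effective resistance. Young, Scardovi and Leonard [13] defined a resistance for directed graphs from the Lyapunov equation itself. In general it is not the resistance of a network with nonnegative conductances.

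The closest work is that of Yonaiyama and Sato [12, Theorems 3.3 and 3.6], who extended [6] to nonreversible $P$ using the reversiblization $P^*P$ of Fill [4]. Their theorems have two limitations. The constants deteriorate quickly when the invariant measure is not uniform. Also, the lower bounds require $P$ to be *commuting*, that is, $P^*P=PP^*$. They show that their lower bound in terms of $P^*P$ can fail otherwise, and they ask for lower bounds under weaker assumptions.

We address both limitations.

1. We improve all the bounds in the two theorems (Theorems 3.1 and 3.3). The dependence of the new upper bounds on the invariant measure is optimal in the sense of Theorem 4.1. In particular, a factor $b^{-1/2}$ is necessary in general, although it is absent for commuting matrices.
2. We give a two-sided resistance estimate for every consensus matrix (Theorem 3.5). Its constants are absolute when $P$ is doubly stochastic. The network is built from back-and-forth paths of all lengths, and the estimate is quadratic in its resistances.
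3. We prove the lower bound in terms of the unweighted graph for all matrices with weights bounded below and boundedly many symmetry classes of agents (Theorem 3.6). We also show that this bound survives changes of the weights along short cycles (Theorem 3.9).

Table 1 compares the results. There $q\ge p_{\min}$ is defined in Theorem 3.3, and $\mathcal V(\widetilde P)$ in Sections 2.3 and 3.3.

**Table 1.** Bounds on the LQ cost, with $a=n\pi_{\max}\ge1\ge b=n\pi_{\min}$.

| Bound | Assumption | [12] | This paper |
|---|---|---|---|
| $J/\bar{\mathcal R}(C_{P^*P})\le$ | none | $a^3/b$ | $a^2/\sqrt b$ |
| $J/\bar{\mathcal R}(\mathcal G(P))\le$ | none | $a^3/(b^2p_{\min}^2)$ | $a^2/(b^{3/2}qp_{\min})$ |
| $J/\bar{\mathcal R}(C_{P^*P})\ge$ | commuting | $b^3/a$ | $b$ |
| $J/\bar{\mathcal R}(\mathcal G(P))\ge$ | commuting | $b^3/\big(a^2p_{\max}^2(4\delta_{\rm in}^2+2\delta_{\rm in}-2)\big)$ | $b/(2ap_{\max})$ |
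| $J/\bar{\mathcal R}(\mathcal G(P))\ge$ | at most $k$ orbits, $p_{\min}\ge p$ | – | $c(k,p)>0$ |
| $J/\mathcal V(\widetilde P)\in$ | none | – | $[b/(3a),\,9a/b]$ |

Section 2 fixes the definitions, and Section 3 proves the bounds. Section 4 contains the extremal examples and applications, and Section 5 concludes. A group-theoretic lemma is proved in the Appendix.

**Notations.** We write $\mathbf 1$ for the all-ones vector, $e_u$ for a coordinate vector, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm and $A^\dagger$ for the pseudoinverse. For operators on an inner product space, $\preceq$ is the semidefinite order and $\|A\|_{\rm HS}^2=\operatorname{tr}A^*A$.

## 2. Preliminaries

### 2.1. Linear consensus and its performance measures

A *consensus matrix* $P$ is an irreducible row stochastic matrix with positive diagonal, indexed by $V=\{1,\dots,n\}$ with $n\ge2$. The algorithm is $x(t+1)=Px(t)$. The smallest and largest nonzero entries of $P$ are $p_{\min}$ and $p_{\max}$. The maximum indegree and outdegree, without loops, are $\delta_{\rm in}$ and $\delta_{\rm out}$. The undirected graph $\mathcal G(P)$ joins $u\ne v$ when $P_{uv}+P_{vu}>0$.

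Let $\pi$ be the invariant probability vector, and put
$$m_u=n\pi_u,\qquad M=\operatorname{diag}(m),\qquad a=\max_u m_u,\qquad b=\min_u m_u .$$
The LQ cost, its weighted version and an auxiliary cost are
$$J(P)=\frac1n\sum_{t,u,v}(P^t_{uv}-\pi_v)^2,\qquad J_{\rm w}(P)=\sum_{t,u,v}\pi_u(P^t_{uv}-\pi_v)^2,\qquad h(P)=\sum_{t,u,v}\frac{m_u}{m_v}(P^t_{uv}-\pi_v)^2,$$
where $t\ge0$ and $P^t_{uv}=(P^t)_{uv}$. Comparing terms gives
$$\frac ba\,h\le nJ\le\frac ab\,h,\qquad bh\le nJ_{\rm w}\le ah. \tag{2.1}$$

We use the inner product $\langle f,g\rangle=\sum_um_uf_u\bar g_u$ and its norm $\|\cdot\|$. Vectors are real except in the proof of Theorem 3.6. The adjoint of $P$ is $P^*=M^{-1}P^{\mathsf T}M$, and $P$ is *reversible* if $P^*=P$. The matrix $Z=I-\mathbf 1\pi^{\mathsf T}$ is the orthogonal projection onto $\mathcal H=\{f:\pi^{\mathsf T}f=0\}$.

Let $T$ be the restriction of $P$ to $\mathcal H$. Both $P^*P$ and $PP^*$ are reversible consensus matrices with invariant measure $\pi$, so $\|T\|<1$. We have
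$$h(P)=\sum_{t\ge0}\|T^t\|_{\rm HS}^2\ge n-1. \tag{2.2}$$

### 2.2. Effective resistance

A conductance matrix $C$ is symmetric, nonnegative and irreducible. Its Laplacian is $L(C)=\operatorname{diag}(C\mathbf 1)-C$. The effective resistances and their average are
$$\mathcal R_{uv}(C)=(e_u-e_v)^{\mathsf T}L(C)^\dagger(e_u-e_v),\qquad \bar{\mathcal R}(C)=\frac1{2n^2}\sum_{u,v}\mathcal R_{uv}(C)=\frac1n\operatorname{tr}L(C)^\dagger .$$
For a graph $\mathcal G$, the quantity $\bar{\mathcal R}(\mathcal G)$ refers to unit conductances. If $L(C)\succeq cL(C')$ with $c>0$, then $\bar{\mathcal R}(C)\le\bar{\mathcal R}(C')/c$.

### 2.3. The Green matrix and effective resistance

Let $Q$ be a reversible consensus matrix with invariant measure $\pi$. Its conductance matrix is $C_Q=MQ$. Its Green matrix $G(Q)=\sum_{t\ge0}(Q^t-\mathbf 1\pi^{\mathsf T})$ inverts $I-Q$ on $\mathcal H$ and annihilates $\mathbf 1$. Define
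$$\xi_u(Q)=\frac{G(Q)_{uu}}{m_u},\qquad \mathcal V(Q)=\frac1{4n}\sum_{u,v}m_um_v\big(Z\mathcal R(C_Q)Z^{\mathsf T}\big)_{uv}^2 .$$
Thus $\mathcal V(Q)$ is a weighted sum of squares of the effective resistances, after their rows and columns have been centered.

**Lemma 2.1.** *Write $\bar{\mathcal R}=\bar{\mathcal R}(C_Q)$. Then $\xi_u\ge0$ and*
$$n\bar{\mathcal R}\le\sum_u\xi_u\le an\bar{\mathcal R},\qquad bn\bar{\mathcal R}\le\operatorname{tr}G(Q)\le an\bar{\mathcal R},\qquad \operatorname{tr}\big(G(Q)^2\big)=n\mathcal V(Q).$$

*Proof.* Let $L=L(C_Q)=M(I-Q)$. The vector $g=G(Q)f$ is the solution in $\mathcal H$ of $Lg=MZf=Z^{\mathsf T}Mf$. Since $Z\mathbf 1=0$, it follows that
$$G(Q)M^{-1}=ZL^\dagger Z^{\mathsf T}=-\tfrac12Z\mathcal R(C_Q)Z^{\mathsf T}. \tag{2.3}$$
This gives the formula for $\mathcal V$.

Write $L^\dagger=\sum_jl_j\phi_j\phi_j^{\mathsf T}$ with $l_j>0$, $|\phi_j|=1$ and $\mathbf 1^{\mathsf T}\phi_j=0$. Then $\sum_jl_j=n\bar{\mathcal R}$ and $\xi_u=\sum_jl_j(Z\phi_j)_u^2$. Moreover,
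$$1\le|Z\phi_j|^2=1+n(\pi^{\mathsf T}\phi_j)^2\le1+n|\pi-\mathbf 1/n|^2=n|\pi|^2\le a,$$
which bounds $\sum_u\xi_u$. Finally, $\operatorname{tr}G(Q)=\sum_jl_j\|Z\phi_j\|^2$ and $b\le\|Z\phi_j\|^2\le\|\phi_j\|^2\le a$. ∎

## 3. Performance analysis using effective resistance

### 3.1. Bounds for $J(P)$ and $J_{\rm w}(P)$ using $\bar{\mathcal R}(C_{P^*P})$

**Theorem 3.1.** *Let $P$ be a consensus matrix and $\bar{\mathcal R}=\bar{\mathcal R}(C_{P^*P})$. Then*
$$J(P)\le\frac{a^2}{\sqrt b}\,\bar{\mathcal R},\qquad J_{\rm w}(P)\le a^2\bar{\mathcal R}.$$
*If $P$ is commuting, then also $b\bar{\mathcal R}\le J(P)\le a^2\bar{\mathcal R}$ and $J_{\rm w}(P)\ge b^2\bar{\mathcal R}$.*

The proof rests on a trace inequality that retains the weights. Its case $A=B=I$ is the summed form of [12, Lemma 3.1].

**Lemma 3.2.** *Let $S=I-T^*T$ and $S'=I-TT^*$. For self-adjoint operators $A,B$ on $\mathcal H$,*
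$$\sum_{t\ge0}\operatorname{tr}(T^{*t}AT^tB)\le\sqrt{\operatorname{tr}(S^{-1}A^2)\,\operatorname{tr}(S'^{-1}B^2)} .$$

*Proof.* The $t$-th term is the Hilbert–Schmidt inner product of $S^{-1/2}AT^tS'^{1/2}$ and $S^{1/2}T^tBS'^{-1/2}$. The sums $\sum_tT^tS'T^{*t}$ and $\sum_tT^{*t}ST^t$ both telescope to $I$. Hence
$$\sum_t\|S^{-1/2}AT^tS'^{1/2}\|_{\rm HS}^2=\operatorname{tr}(S^{-1}A^2),\qquad \sum_t\|S^{1/2}T^tBS'^{-1/2}\|_{\rm HS}^2=\operatorname{tr}(S'^{-1}B^2).$$
The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Theorem 3.1.* The operators $S$ and $S'$ have the same spectrum, so $\operatorname{tr}G(PP^*)=\operatorname{tr}G(P^*P)\le an\bar{\mathcal R}$. Taking $A=B=I$ gives $h\le an\bar{\mathcal R}$, and (2.1) gives the upper bound on $J_{\rm w}$.

Now let $A$ and $B$ be the restrictions to $\mathcal H$ of $ZM^{-1}Z$ and $ZMZ$. Every matrix $X$ satisfies $\operatorname{tr}(X^*M^{-1}XM)=\|X\|_{\rm F}^2$. Applying this to $X=P^tZ$ shows that the left side in Lemma 3.2 is $nJ(P)$. For diagonal $W$ we have $(ZWZ)^2\preceq ZW^2Z$. Therefore
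$$(nJ(P))^2\le\Big(\sum_u\frac{\xi_u(P^*P)}{m_u}\Big)\Big(\sum_um_u^3\,\xi_u(PP^*)\Big).$$
By Lemma 2.1, the first factor is at most $(a/b)n\bar{\mathcal R}$. The second is at most $a^2\operatorname{tr}G(PP^*)\le a^3n\bar{\mathcal R}$. This proves the upper bound on $J$.

If $P$ is commuting, then $\sum_t(P^tZ)(P^tZ)^*=G(P^*P)$. The diagonal entries of this identity read
$$\sum_{t,v}(P^t_{uv}-\pi_v)^2/m_v=\xi_u(P^*P).$$
Thus $b\sum_u\xi_u\le nJ\le a\sum_u\xi_u$ and $h=\operatorname{tr}G(P^*P)$. Lemma 2.1 and (2.1) give the remaining claims. ∎

### 3.2. Bounds using the graph structure of the network

**Theorem 3.3.** *Let $P$ be a consensus matrix and $q=\max\{\min_uP_{uu},\,1/(\delta_{\rm out}+1)\}$. Then*
$$J(P)\le\frac{a^2}{b^{3/2}q\,p_{\min}}\bar{\mathcal R}(\mathcal G(P)),\qquad J_{\rm w}(P)\le\frac{a^2}{b\,q\,p_{\min}}\bar{\mathcal R}(\mathcal G(P)).$$
*If $P$ is commuting, then*
$$J(P)\ge\frac b{2ap_{\max}}\bar{\mathcal R}(\mathcal G(P)),\qquad J_{\rm w}(P)\ge\frac{b^2}{2ap_{\max}}\bar{\mathcal R}(\mathcal G(P)).$$

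These bounds imply those of [12, Theorem 3.6]. Indeed, $q\ge p_{\min}$. Also, some column sum of $P$ is at least $1$, so $p_{\max}(\delta_{\rm in}+1)(4\delta_{\rm in}-2)\ge2$.

For the proof, we compare the quadratic forms of the Laplacians of $C_{P^*P}$ and $\mathcal G(P)$:
$$\mathcal E_P(f)=\|f\|^2-\|Pf\|^2,\qquad D(f)=\sum_{\{u,v\}\in\mathcal G(P)}|f_u-f_v|^2 .$$

**Lemma 3.4.** *For real or complex $f$,*
$$bq\,p_{\min}D(f)\le\mathcal E_P(f)\le2ap_{\max}D(f),\qquad \mathcal E_{P^*}(f)\ge b\,p_{\min}^2D(f).$$
*Moreover, $\|Pf-f\|^2$ and $\|P^*f-f\|^2$ are at most $2aD(f)$.*

*Proof.* We have $\mathcal E_P(f)=\sum_wm_w\sigma_w^2$, where
$$\sigma_w^2=\min_z\sum_vP_{wv}|f_v-z|^2=\tfrac12\sum_{u,v}P_{wu}P_{wv}|f_u-f_v|^2 .$$
Choosing $z=f_w$ gives the upper bound.

Let $V_w=\{v:P_{wv}>0\}$, which contains $w$, and let $D_w=\sum_{v\in V_w}|f_v-f_w|^2$. The second expression gives $\sigma_w^2\ge P_{ww}p_{\min}D_w$. The first gives
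$$\sigma_w^2\ge p_{\min}\min_z\sum_{v\in V_w}|f_v-z|^2=\frac{p_{\min}}{|V_w|}\sum_{\{u,v\}\subseteq V_w}|f_u-f_v|^2\ge\frac{p_{\min}D_w}{\delta_{\rm out}+1}.$$
Since $\sum_wD_w\ge D(f)$, the lower bound follows.

For $P^*$, use the second expression together with $P^*_{ww}=P_{ww}$ and $m_wP^*_{wv}=m_vP_{vw}$. Finally, Jensen's inequality bounds both squared norms in the last claim by $\sum_{u,v}m_uP_{uv}|f_u-f_v|^2\le2aD(f)$. ∎

*Proof of Theorem 3.3.* Lemma 3.4 gives
$$\frac{\bar{\mathcal R}(\mathcal G(P))}{2ap_{\max}}\le\bar{\mathcal R}(C_{P^*P})\le\frac{\bar{\mathcal R}(\mathcal G(P))}{bq\,p_{\min}}. \tag{3.1}$$
Insert this in Theorem 3.1. ∎

### 3.3. A two-sided bound for every consensus matrix

The network $C_{P^*P}$ can greatly overestimate the cost of a noncommuting matrix [12, Section 4.1]. We therefore average over back-and-forth paths of all lengths:
$$\widetilde P=\sum_{t\ge1}w_t\,(P^*)^tP^t,\qquad w_t=t^{-1/2}-(t+1)^{-1/2}.$$
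This is a reversible consensus matrix with invariant measure $\pi$. The individual matrices $(P^*)^tP^t$ also underlie Paulin's pseudo spectral gap [9], and the weights are modeled on the classical subordination formula for a square root. For the relaxation time, a two-sided estimate of a different kind was obtained by Eberle and Lörler [3].

**Theorem 3.5.** *Every consensus matrix satisfies $\frac13\mathcal V(\widetilde P)\le h(P)/n\le9\mathcal V(\widetilde P)$. Consequently,*
$$\frac b{3a}\mathcal V(\widetilde P)\le J(P)\le\frac{9a}b\mathcal V(\widetilde P),\qquad \frac b3\mathcal V(\widetilde P)\le J_{\rm w}(P)\le9a\,\mathcal V(\widetilde P).$$

*Proof.* The restriction of $I-\widetilde P$ to $\mathcal H$ is $\Delta=\sum_tw_t(I-T^{*t}T^t)$. Let $d_i>0$ be its eigenvalues and $\phi_i$ corresponding orthonormal eigenvectors. Lemma 2.1 gives $n\mathcal V(\widetilde P)=\sum_id_i^{-2}$.

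We start with the lower bound. The norms $\|T^s\phi_i\|$ decrease with $s$, so for $t\ge1$,
$$d_i=\sum_sw_s(1-\|T^s\phi_i\|^2)\ge t^{-1/2}(1-\|T^t\phi_i\|^2).$$
Hence
$$h=\sum_i\sum_{t\ge0}\|T^t\phi_i\|^2\ge\sum_i\int_0^\infty(1-d_i\sqrt t)_+\,dt=\tfrac13\sum_id_i^{-2}.$$

For the upper bound, let $Y=\sum_{t\ge0}T^tT^{*t}$. Then $\operatorname{tr}Y=h$ and
$$T^tYT^{*t}=Y-\sum_{s<t}T^sT^{*s}\succeq Y-tI.$$
Let $\psi$ be a unit eigenvector of $Y$ with eigenvalue $y$, and put $g=T^{*t}\psi$. Since $\|g\|\le1$, Hölder's inequality gives
$$\langle Y^{3/2}g,g\rangle\ge\langle Yg,g\rangle^{3/2}\ge(y-t)_+^{3/2}\ge y^{3/2}-\tfrac32\sqrt y\,\min\{t,y\}.$$
Summing over an eigenbasis of $Y$, with eigenvalues $y_j$, we obtain
$$\operatorname{tr}\big((I-T^{*t}T^t)Y^{3/2}\big)\le\tfrac32\sum_j\sqrt{y_j}\,\min\{t,y_j\}.$$
Also,
$$\sum_tw_t\min\{t,y\}=\int_0^y\sum_{t>x}w_t\,dx\le\int_0^yx^{-1/2}dx=2\sqrt y.$$
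Thus $\operatorname{tr}(\Delta Y^{3/2})\le3h$.

Put $z_i=\langle Y\phi_i,\phi_i\rangle$. Since $z_i^{3/2}\le\langle Y^{3/2}\phi_i,\phi_i\rangle$, we have $\sum_id_iz_i^{3/2}\le3h$. By Hölder's inequality,
$$h=\sum_iz_i\le(3h)^{2/3}\Big(\sum_id_i^{-2}\Big)^{1/3},$$
that is, $h\le9\sum_id_i^{-2}$. The bounds on $J$ and $J_{\rm w}$ follow from (2.1). ∎

### 3.4. A lower bound for networks with symmetry

We return to bounds that use only the graph. The *symmetry group* $\Gamma$ of $P$ consists of the permutations $g$ of $V$ with $P_{gu,gv}=P_{uv}$ for all $u,v$.

**Theorem 3.6.** *For every $k\ge1$ and $p\in(0,1)$ there is $c=c(k,p)>0$ with the following property. If $P$ is a consensus matrix with $p_{\min}\ge p$ whose symmetry group has at most $k$ orbits on $V$, then*
$$c\,\bar{\mathcal R}(\mathcal G(P))\le J(P)\le c^{-1}\bar{\mathcal R}(\mathcal G(P)).$$
*The same bounds hold for $J_{\rm w}(P)$.*

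In this subsection, $c$ and $K$ denote positive constants that depend only on $k$ and $p$ and may change from line to line. Distances and balls $\mathcal B(o,r)$ refer to $\mathcal G(P)$.

We first record some consequences of the assumptions. A shortest directed path from a node to a given orbit meets no orbit twice, since otherwise a symmetry would shorten it. So it has at most $k-1$ arcs. The vector $m$ is constant on orbits, and $m_v\ge pm_u$ whenever $P_{uv}>0$. Hence $a/b\le p^{1-k}$.

It follows that the degrees are bounded, because $\delta_{\rm out}\le1/p$ and $\delta_{\rm in}\le a/(bp)$. As every node is within distance $k$ of every orbit, each orbit of nodes has at least $cn$ elements. The same is then true of each orbit of edges. By Lemma 3.4, $cD\le\mathcal E_P\le KD$.

Let $0<\lambda_1\le\dots\le\lambda_{n-1}$ be the eigenvalues of $S=I-T^*T$. Let $U_\lambda\subseteq\mathcal H$ be the span of the eigenvectors with eigenvalue at most $\lambda$. The group $\Gamma$ acts isometrically on vectors and commutes with $P$ and $P^*$, so it preserves $U_\lambda$. The next lemma uses the spectral embedding method of Lyons and Oveis Gharan [7].

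**Lemma 3.7.** *There is $c_1=c_1(k,p)>0$ such that the following hold whenever $U_\lambda\neq0$ and $r=c_1\lambda^{-1/2}$.*

1. *Some node $o$ satisfies $|\mathcal B(o,r)|\dim U_\lambda\le Kn$.*
2. *If all orbits of a normal subgroup $H$ of $\Gamma$ have diameter at most $r$, then $H$ fixes every vector in $U_\lambda$.*

*Proof.* Let $U\subseteq U_\lambda$ be a nonzero $\Gamma$-invariant subspace with orthonormal basis $\phi_1,\dots,\phi_d$. Put $\Psi(u)=(\phi_i(u))_i\in\mathbb R^d$. The quantity $|\Psi(u)-\Psi(v)|^2$ is constant on each orbit of edges, and its sum over all edges is $\sum_iD(\phi_i)\le K\lambda d$. So it is at most $K\lambda d/n$ on every edge.

Since $\sum_um_u|\Psi(u)|^2=d$, some node $o$ has $\sigma:=|\Psi(o)|^2\ge d/n$. If $c_1$ is small enough, then $|\Psi(v)-\Psi(o)|\le\sqrt\sigma/2$ on $\mathcal B(o,r)$. Hence the vector $f_v=\Psi(o)^{\mathsf T}\Psi(v)$ satisfies
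$$f\in U,\qquad\|f\|^2=\sigma,\qquad f\ge\sigma/2\ \text{ on }\mathcal B(o,r).$$

For $U=U_\lambda$ this gives $|\mathcal B(o,r)|\le4/(b\sigma)\le4n/(bd)$, which is the first claim.

For the second, let $U$ be the orthogonal complement in $U_\lambda$ of the vectors fixed by $H$. It is $\Gamma$-invariant because $H$ is normal. Averaging over $H$ annihilates $U$, so its elements sum to zero on every $H$-orbit. If $U\ne0$, the vector $f$ is positive on the $H$-orbit of $o$, which is a contradiction. ∎

**Lemma 3.8.** *There is an absolute constant $K_1$, and for each $K_0$ there is $r_0=r_0(k,p,K_0)$, such that the following holds. If $r\ge r_0$ and $|\mathcal B(o,r)|\le K_0r^{5/2}$ for some $o$, then $\Gamma$ has a normal subgroup $A$ of index at most $K_1$ whose commutator subgroup $[A,A]$ has orbits of diameter at most $r$.*

The Appendix derives this lemma from a theorem of Tessera and Tointon [11].

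*Proof of Theorem 3.6.* The upper bounds follow from Theorem 3.3. By (2.1), Lemma 2.1 and (3.1), it remains to show that $h\ge c\sum_i\lambda_i^{-1}$.

*Step 1: reduction to the small eigenvalues.* Fix a small $\lambda_0=\lambda_0(k,p)>0$, to be specified below. Let $\lambda$ be the largest eigenvalue in $(0,\lambda_0]$ with $\dim U_\lambda>n\lambda^{5/4}$. Put $\lambda=0$ if there is none.

If $\lambda<\lambda_i\le\lambda_0$, then $i\le n\lambda_i^{5/4}$. Using (2.2), we get
$$\sum_{\lambda_i>\lambda}\lambda_i^{-1}\le\frac n{\lambda_0}+\sum_{i<n}(n/i)^{4/5}\le2(\lambda_0^{-1}+5)\,h. \tag{3.2}$$
So we may assume that $\lambda>0$, and we need only treat the eigenvalues $\lambda_i\le\lambda$.

*Step 2: separation of the slow modes.* Lemma 3.7(1) gives a ball with $|\mathcal B(o,r)|\le K_0r^{5/2}$, where $r=c_1\lambda^{-1/2}$ and $K_0=K_0(k,p)$. Take $\lambda_0$ so small that $r\ge r_0$, and let $A$ be given by Lemma 3.8. By Lemma 3.7(2), $A$ acts on $U_\lambda$ through an abelian group. Thus the complexification of $U_\lambda$ has an orthonormal basis of joint eigenvectors of $S$ and $A$.

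Let $f$ be one of them, with $Sf=\mu f$ and $f_{gu}=\chi(g)f_u$ for $g\in A$. The space
$$W=\{w\in\mathbb C^V:w_{gu}=\chi(g)w_u\text{ for all }g\in A,\ u\in V\}$$
is invariant under $P$ and $P^*$.

Suppose that $w\in W$ vanishes at $o$. Then it vanishes on the $A$-orbit of $o$. The group $A$ has at most $kK_1$ orbits, so every node is joined to this orbit by a path of length at most $kK_1$. Apply the Cauchy–Schwarz inequality along one such path for each node. Each edge lies on boundedly many of these paths, because the degrees are bounded. Hence $\mathcal E_P(w)\ge c_2\|w\|^2$, where $c_2=c_2(k,p)\in(0,1)$ does not depend on $\lambda_0$.

These vectors $w$ form a subspace of codimension at most one in $W$. So $I-P^*P$ has at most one eigenvalue below $c_2$ on $W$, counted with multiplicity. We take $\lambda_0<c_2$. Then that eigenvalue is $\mu$, and
$$\|Pw\|\le(1-c_2/2)\|w\|\qquad\text{for }w\in W,\ w\perp f. \tag{3.3}$$

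*Step 3: each slow mode survives for a time of order $1/\mu$.* By Lemma 3.4, $\|Pf-f\|$ and $\|P^*f-f\|$ are at most $K\sqrt\mu$. Write $P^tf=z_tf+w_t$ with $w_t\perp f$. Then $|z_t|\le1$, $z_0=1$ and $w_0=0$.

The vector $w_{t+1}$ is the projection of $z_t(Pf-f)+Pw_t$ onto $f^\perp$. By (3.3),
$$\|w_{t+1}\|\le K\sqrt\mu+(1-c_2/2)\|w_t\|,$$
so $\|w_t\|\le K\sqrt\mu$ for all $t$. Furthermore,
$$z_{t+1}=z_t\langle Pf,f\rangle+\langle w_t,P^*f-f\rangle,\qquad 2\operatorname{Re}\langle Pf,f\rangle=2-\mu-\|Pf-f\|^2 .$$
These identities give $|z_{t+1}|\ge|z_t|-K\mu$. Therefore
$$\sum_{t\ge0}\|P^tf\|^2\ge\sum_{t\ge0}(1-K\mu t)_+^2\ge c/\mu.$$
Summing over the basis yields $h\ge c\sum_{\lambda_i\le\lambda}\lambda_i^{-1}$. Together with (3.2), this proves the theorem. ∎

### 3.5. Stability under changes along short cycles

The preceding lower bounds also hold for matrices that are only close to being symmetric or commuting. The *net flow* of $P$ is $F_P=MP-(MP)^{\mathsf T}$. For an oriented cycle $\gamma=(u_1,\dots,u_{|\gamma|})$ of $\mathcal G(P)$, put
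$$F_\gamma=\sum_i\big(e_{u_i}e_{u_{i+1}}^{\mathsf T}-e_{u_{i+1}}e_{u_i}^{\mathsf T}\big).$$
We call $P$ an *$\ell$-modification* of a consensus matrix $N$ if they have the same invariant measure and the same undirected graph, and there are real numbers $c_\gamma$ with
$$F_P-F_N=\sum_\gamma c_\gamma F_\gamma,\qquad\sum_{\gamma\ni e}|\gamma|\,|c_\gamma|\le\ell\quad\text{for every edge }e.$$

**Theorem 3.9.** *Let $P$ be an $\ell$-modification of $N$, and let the nonzero entries of both be at least $p$. With $\theta=(a+\ell)/(bp^2)$,*
$$(1+2\theta)^{-2}h(N)\le h(P)\le(1+2\theta)^2h(N).$$
*In particular, suppose that $N$ is commuting or that its symmetry group has at most $k$ orbits. Then $J(P)\ge c\,\bar{\mathcal R}(\mathcal G(P))$, where $c>0$ depends only on $k,\ell,p$ and $a/b$.*

The cycle estimate in the proof is the usual one behind the sector condition; see Mathieu [8]. That condition compares a chain with its symmetrization. The following lemma allows both matrices to be nonreversible.

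**Lemma 3.10.** *Let $P$ and $N$ be consensus matrices with the same invariant measure. Suppose that*
$$|\langle(P-N)g,f\rangle|\le\theta\sqrt{\mathcal E_{N^*}(f)\,\mathcal E_P(g)}\qquad\text{for all }f,g.$$
*Then $|h(P)-h(N)|\le2\theta\sqrt{h(P)h(N)}$.*

*Proof.* Let $U$ be the restriction of $N$ to $\mathcal H$. Put $E=T-U$, $S_1=(I-T^*T)^{1/2}$ and $S_2=(I-UU^*)^{1/2}$. The hypothesis says that $\|S_2^{-1}ES_1^{-1}\|\le\theta$.

The operators $Y=\sum_tT^tT^{*t}$ and $X=\sum_tU^{*t}U^t$ satisfy $Y-TYT^*=I=X-U^*XU$. Hence
$$h(P)-h(N)=\operatorname{tr}(XTYT^*)-\operatorname{tr}(XUYU^*)=\operatorname{tr}(XEYT^*)+\operatorname{tr}(U^*XEY).$$
The absolute value of the right side is at most
$$\theta\big(\|S_2X\|_{\rm HS}\|S_1YT^*\|_{\rm HS}+\|S_2XU\|_{\rm HS}\|S_1Y\|_{\rm HS}\big).$$
Since $\|TY\|_{\rm HS}=\|YT^*\|_{\rm HS}$,
$$\|S_1Y\|_{\rm HS}^2+\|S_1YT^*\|_{\rm HS}^2=\|Y\|_{\rm HS}^2-\|Y-I\|_{\rm HS}^2\le2h(P).$$
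In the same way, $\|S_2X\|_{\rm HS}^2+\|S_2XU\|_{\rm HS}^2\le2h(N)$. The Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Theorem 3.9.* The symmetric part of $M(P-N)$ has zero row sums. Its off-diagonal entries are supported on edges and are at most $a$ in absolute value. So its bilinear form is bounded by $a\sqrt{D(f)D(g)}$.

The antisymmetric part is $\frac12\sum_\gamma c_\gamma F_\gamma$. Let $D_\gamma$ be the part of $D$ on the edges of $\gamma$. Then
$$|f^{\mathsf T}F_\gamma g|=\Big|\sum_i(f_{u_i}-f_{u_1})(g_{u_{i+1}}-g_{u_{i-1}})\Big|\le2|\gamma|\sqrt{D_\gamma(f)D_\gamma(g)} .$$
Summing over $\gamma$ with the Cauchy–Schwarz inequality bounds the antisymmetric form by $\ell\sqrt{D(f)D(g)}$.

By Lemma 3.4, the hypothesis of Lemma 3.10 holds with the stated $\theta$. Thus $x=\sqrt{h(P)/h(N)}$ satisfies $|x-x^{-1}|\le2\theta$, which gives the comparison. The last claim follows from (2.1) and Theorem 3.3 or 3.6, applied to $N$. ∎

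## 4. Examples and applications

### 4.1. Optimality of the dependence on the invariant measure

For $\alpha\ge2$ and $0<\beta\le1/2$, let $\mathcal P(\alpha,\beta)$ be the set of consensus matrices, of any size, with $\beta\le b\le a\le\alpha$ and all diagonal entries at least $1/2$. In this class $q\ge1/2$.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that every such class $\mathcal P(\alpha,\beta)$ contains matrices of both of the following kinds, with $p_{\min}$ arbitrarily small.*

1. *Matrices with*
$$J(P)\ge\frac{c\,\alpha^2}{\beta^{3/2}p_{\min}}\bar{\mathcal R}(\mathcal G(P))\ge\frac{c\,\alpha^2}{2\sqrt\beta}\bar{\mathcal R}(C_{P^*P}).$$
2. *Reversible matrices with*
$$\min\{J(P),J_{\rm w}(P)\}\ge\frac{c\,\alpha^2}{\beta p_{\min}}\bar{\mathcal R}(\mathcal G(P))\ge\frac{c\,\alpha^2}2\bar{\mathcal R}(C_{P^*P}).$$

In each line the second inequality follows from (3.1). For the first, we join large cliques by weak links.

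A *cell model* has finitely many cells $i$, with numbers $\nu_i>0$ and $\mu_i\in(\beta,\alpha)$ such that $\sum_i\nu_i=\sum_i\nu_i\mu_i=1$. Put $\omega_i=\nu_i\mu_i$. The model also has a finite list of simple directed cycles on the cells. The cycles have length at least two, may be repeated, and together connect all cells.

Let $N_{ij}$ count the listed cycles that use the arc $(i,j)$. Let $\kappa_s$ be the transition function of the continuous-time chain with rates $N_{ij}/\omega_i$. Its invariant measure is $\omega$.

Place one unit resistor on each arc of each listed cycle, except that a cycle of length two contributes a single resistor. Let $\rho_{ij}$ be the resulting effective resistances, and define
$$\hat R=\tfrac12\sum_{i,j}\nu_i\nu_j\rho_{ij},\qquad \hat J=\int_0^\infty\sum_{i,j}\frac{\nu_i}{\nu_j}\big(\kappa_s(i,j)-\omega_j\big)^2ds .$$
Define $\hat J_{\rm w}$ in the same way, with $\omega_i/\nu_j$ in place of $\nu_i/\nu_j$.

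**Lemma 4.2.** *For every cell model there are $P\in\mathcal P(\alpha,\beta)$, with $p_{\min}$ arbitrarily small, such that*
$$\frac{p_{\min}J(P)}{\bar{\mathcal R}(\mathcal G(P))}\ge\frac{\hat J}{3\beta\hat R},\qquad\frac{p_{\min}J_{\rm w}(P)}{\bar{\mathcal R}(\mathcal G(P))}\ge\frac{\hat J_{\rm w}}{3\beta\hat R}.$$
*They are reversible if all listed cycles have length two.*

*Proof.* Let $k$ be large. Put $\lfloor k\nu_i\rfloor$ agents of weight $\mu_i$ in cell $i$. For each listed cycle through $i$, add one agent of weight $2\beta$, called a port. Let $n_i$ be the size of the cell and $W_i$ its total weight, so that $n_i\sim k\nu_i$ and $W_i\sim k\omega_i$. Take $\pi$ proportional to the weights, and write $\pi(i)$ for the mass of cell $i$. The mean weight tends to $1$, so $\beta\le b\le a\le\alpha$ for large $k$.

Let $E$ be the matrix of $\pi$-weighted averaging within cells. Let $I+B$ be the permutation matrix that moves each port to the next port of its cycle and fixes the other agents. For small $\varepsilon>0$, the matrix
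$$P=\tfrac12(I+E)+\varepsilon B$$
lies in $\mathcal P(\alpha,\beta)$, has invariant measure $\pi$, and has $p_{\min}=\varepsilon$. It is reversible if all cycles have length two.

The graph $\mathcal G(P)$ does not depend on $\varepsilon$. Each cell is a clique with resistances $2/n_i$, and the number of ports does not depend on $k$. Lift a unit electrical flow between cells $i$ and $j$ to the ports and complete it inside the cliques. Thomson's principle then gives $\mathcal R_{uv}\le\rho_{ij}+O(1/k)$ for $u$ in cell $i$ and $v$ in cell $j$. So $\limsup_k\bar{\mathcal R}(\mathcal G(P))\le\hat R$.

Now fix $k$, and measure errors in the maximum row sum norm. From
$$P^{t+1}(I-E)=\tfrac12P^t(I-E)+\varepsilon P^tB(I-E)$$
we get $P^t(I-E)=O(2^{-t}+\varepsilon)$. Also,
$$P^{t+1}E=P^tE(E+\varepsilon EBE)+\varepsilon P^t(I-E)BE .$$
The matrix $E+\varepsilon EBE=EPE$ is stochastic, so $P^tE=E(EPE)^t+O(\varepsilon+t\varepsilon^2)$. Hence $P^{\lfloor s/\varepsilon\rfloor}\to Ee^{sEBE}$ for each $s>0$ as $\varepsilon\to0$.

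For $u$ in cell $i$ and $v$ in cell $j$, the $(u,v)$ entry of this limit is $\kappa^{(k)}_s(i,j)\,\pi_v/\pi(j)$. Here $\kappa^{(k)}$ is the chain on cells with rates $2\beta N_{ij}/W_i$. The sum of $(\pi_v/\pi(j))^2$ over cell $j$ is at least $1/n_j$, so Fatou's lemma gives
$$\liminf_{\varepsilon\to0}\varepsilon J(P)\ge\int_0^\infty\sum_{i,j}\frac{n_i}{n\,n_j}\big(\kappa_s^{(k)}(i,j)-\pi(j)\big)^2ds .$$
Substitute $s=ks'/(2\beta)$ and apply Fatou's lemma again. The lower limit of the right side as $k\to\infty$ is at least $\hat J/(2\beta)$. For $J_{\rm w}$, replace $n_i/n$ by $\pi(i)$. Choosing $k$ large and then $\varepsilon$ small proves the lemma. ∎

*Proof of Theorem 4.1.* For part 2, take two cells joined by one cycle of length two, with
$$\mu_0=\tfrac34,\qquad\mu_1=\tfrac34\alpha,\qquad\nu_1=\frac1{3(\alpha-1)}.$$
Then $\nu_0,\omega_0\ge1/2$ and $\omega_1\ge1/4$. Also $\kappa_s(0,1)-\omega_1=-\omega_1e^{-s/(\omega_0\omega_1)}$. Hence $\hat J,\hat J_{\rm w}\ge c/\nu_1$, while $\hat R\le\nu_1\le1/\alpha$. Lemma 4.2 gives part 2. It also gives part 1 when $\beta\ge1/64$.

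Suppose that $\beta<1/64$. Let $\tau\ge8$ be the largest integer strictly below $\beta^{-1/2}$. We use a cell $0$ of light agents, a directed line of cells $1,\dots,\tau^2$, and a reservoir cell $\infty$.

Put $\mu_0=\tau^{-2}$, and put $\mu_i=\mu:=3\alpha/4$ for all other cells. Define $\nu_0$ by $\nu_0\mu_0+(1-\nu_0)\mu=1$, so that $1/3\le\nu_0<1$. Set
$$\omega_0=\nu_0\tau^{-2},\qquad\omega_1=\dots=\omega_{\tau^2}=\eta:=\nu_0\tau^{-3},\qquad\omega_\infty=1-\omega_0-\tau^2\eta>0.$$
The numbers $\nu_i=\omega_i/\mu_i$ then sum to $1$. The list consists of $\tau^2$ copies of the cycle $(\infty,0,1,\dots,\tau^2)$ and one cycle $(j,\infty)$ for each $1\le j\le\tau^2$.

We first bound $\hat R$. We have $\rho_{0\infty}\le\tau^{-2}$. From a cell $j$ of the line, spread a unit current evenly over $\tau$ consecutive cells that include $j$, and send it from these cells directly to $\infty$. This flow has energy at most $2/\tau$, so $\rho_{0j}\le3/\tau$. By the triangle inequality,
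$$\hat R\le\sum_j\nu_j\rho_{0j}\le\frac1{\mu\tau^2}+\frac{\tau^2\eta}\mu\cdot\frac3\tau\le\frac4{\mu\tau^2}.$$

To bound $\hat J$, measure time in units of $\eta/\tau^2$. The chain then leaves cell $0$ at rate $1/\tau$. Before the end of the line, it advances at rate $1$ and jumps to $\infty$ at rate $\tau^{-2}$.

Start the chain at $0$ and fix $s\in[\tau,\tau^2/2]$. Each of the following events has conditional probability at least $1/2$ given the preceding ones, the last by Chebyshev's inequality:

- The chain leaves $0$ at a time $\sigma\le\tau$.
- The clock of rate $\tau^{-2}$ does not ring during $[\sigma,s]$.
- The number of rings of the rate-one clock during $[\sigma,s]$ is within $\tau$ of $s-\sigma$.

So, with probability at least $1/8$, the chain is at time $s$ in a cell of the line with index in $[s+1-2\tau,\,s+1+\tau]$. There are at most $4\tau$ such cells, and their invariant mass is at most $4\tau\eta\le1/16$. By the Cauchy–Schwarz inequality,
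$$\sum_{j=1}^{\tau^2}\big(\kappa_{s\eta/\tau^2}(0,j)-\eta\big)^2\ge\frac1{1024\,\tau}.$$
The range of $s$ has length at least $\tau^2/4$. Therefore
$$\hat J\ge\frac{\nu_0\mu}\eta\cdot\frac\eta{\tau^2}\cdot\frac{\tau^2}4\cdot\frac1{1024\,\tau}\ge\frac{c\mu}\tau .$$
Thus $\hat J/\hat R\ge c\mu^2\tau\ge c'\alpha^2/\sqrt\beta$, and Lemma 4.2 gives part 1. ∎

**Remark 4.3.** The lower constants $b$ and $b^2$ in Theorem 3.1 cannot be increased. Take $m_1=b<1$ and the other $m_u$ equal. Let $\phi\in\mathcal H$ be constant on $\{2,\dots,n\}$, with $\|\phi\|=1$ and $\phi_1>0$. Then $P=\mathbf 1\pi^{\mathsf T}+(1-\varepsilon)\phi\phi^{\mathsf T}M$ is a reversible consensus matrix for $0<\varepsilon<1$.

Put $\phi^\circ=\phi-\mathbf 1\mathbf 1^{\mathsf T}\phi/n$. By (2.3), as $\varepsilon\to0$,
$$\frac{J}{\bar{\mathcal R}}\to\frac{|\phi|^2|M\phi|^2}{|\phi^\circ|^2},\qquad\frac{J_{\rm w}}{\bar{\mathcal R}}\to\frac{|M\phi|^2}{|\phi^\circ|^2}.$$
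As $n\to\infty$ we have $|\phi-b^{-1/2}e_1|\to0$, so these limits tend to $b$ and $b^2$.

### 4.2. Applications to Cayley graphs and periodic grids

A Cayley consensus matrix on a finite group has the form $P_{uv}=g(u^{-1}v)$. It is doubly stochastic, and it is commuting when the group is abelian. For the three-dimensional example in [12, Section 4.2], with degree $26$ and weights in $[0.01,0.1]$, the upper and lower bounds of that paper differ by a factor $275400$. Those of Theorem 3.3 differ by a factor of at most $540$.

On nonabelian groups, commutation can fail. Let $x$ be a rotation of order at least three and $y$ a reflection in the dihedral group that they generate. Take $g$ uniform on $\{1,x,y\}$. In the group algebra,
$$(1+x+y)(1+x^{-1}+y)-(1+x^{-1}+y)(1+x+y)=2(x-x^{-1})y\ne0,$$
so $P$ is not commuting. However, left multiplications always form a transitive group of symmetries, so Theorem 3.6 applies with $k=1$.

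**Corollary 4.4.** *For every Cayley consensus matrix with $p_{\min}\ge p$ on any finite group, the ratio $J(P)/\bar{\mathcal R}(\mathcal G(P))$ lies between two positive constants that depend only on $p$.*

Theorem 3.6 also applies when $\mathcal G(P)$ is a nearest-neighbor $d$-dimensional torus with equal sides, and the weights have a fixed period and are bounded below. The classical resistance estimates for tori (see [6]) then give
$$J(P)=\begin{cases}\Theta(n)&d=1,\\ \Theta(\log n)&d=2,\\ \Theta(1)&d\ge3.\end{cases}$$
By Theorem 3.9, these orders persist when arbitrary bounded circulations around the unit squares are added to the net flow. The graph and the invariant measure must be kept, and the weights must stay bounded below.

## 5. Conclusion

We determined, up to absolute constants, how the resistance upper bounds for the LQ cost depend on the range $[\beta,\alpha]$ of $n\pi$, for $\alpha\ge2$ and $\beta\le1/2$. We also obtained lower bounds without commutation. One holds for all consensus matrices and uses a nonlocal network. The other uses only the graph, and holds for matrices with weights bounded below and boundedly many orbits, as well as for their modifications along short cycles.

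The constant $c(k,p)$ in Theorem 3.6 is not explicit, because the structure theorem of [11] is not effective. Finding an explicit value remains open.

## References

[1] E. Breuillard and M. Tointon, *Nilprogressions and groups with moderate growth*, Adv. Math. 289 (2016).

[2] R. Carli, F. Garin and S. Zampieri, *Quadratic indices for the analysis of consensus algorithms*, Information Theory and Applications Workshop, 2009.

[3] A. Eberle and F. Lörler, *Relaxation times of non-reversible Markov processes*, arXiv:2607.10801.

[4] J. A. Fill, *Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process*, Ann. Appl. Probab. 1 (1991).

[5] A. Jadbabaie and A. Olshevsky, *Scaling laws for consensus protocols subject to noise*, IEEE Trans. Automat. Control 64 (2019).

[6] E. Lovisari, F. Garin and S. Zampieri, *Resistance-based performance analysis of the consensus algorithm over geometric graphs*, SIAM J. Control Optim. 51 (2013).

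[7] R. Lyons and S. Oveis Gharan, *Sharp bounds on random walk eigenvalues via spectral embedding*, Int. Math. Res. Not. (2018).

[8] P. Mathieu, *Carne–Varopoulos bounds for centered random walks*, Ann. Probab. 34 (2006).

[9] D. Paulin, *Concentration inequalities for Markov chains by Marton couplings and spectral methods*, Electron. J. Probab. 20 (2015).

[10] M. Siami and N. Motee, *Fundamental limits and tradeoffs on disturbance propagation in linear dynamical networks*, IEEE Trans. Automat. Control 61 (2016).

[11] R. Tessera and M. Tointon, *A finitary structure theorem for vertex-transitive graphs of polynomial growth*, Combinatorica 41 (2021); arXiv:1908.06044.

[12] T. Yonaiyama and K. Sato, *Performance bound analysis of linear consensus algorithm on strongly connected graphs using effective resistance and reversiblization*, arXiv:2502.19720.

[13] G. F. Young, L. Scardovi and N. E. Leonard, *A new notion of effective resistance for directed graphs, Part I*, IEEE Trans. Automat. Control 61 (2016).

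## Appendix A. Proof of Lemma 3.8

We use the following case ($d=3$, $\lambda=1/2$) of [11, Corollary 2.4].

**Proposition A.1 (Tessera–Tointon).** *There is an absolute constant $K_1$ with the following property. Let $\Gamma_0$ be a transitive group of automorphisms of a finite connected graph $\mathcal O$. Suppose that balls of some integer radius $s\ge K_1$ have at most $s^3$ nodes. Then $\Gamma_0$ has a normal subgroup $H$, with orbits of diameter at most $\sqrt s$, such that the group $\Gamma'$ induced on the quotient graph $\mathcal O/H$ satisfies the following.*

- *It has a nilpotent normal subgroup $\Lambda$ of step and index at most $K_1$.*
- *Its vertex stabilizers have order at most $K_1$.*
- *It is generated by the symmetric set $\Sigma$ of elements that move a given vertex by distance at most one.*

We pass from nilpotent to abelian by bounding the diameter of the commutator subgroup, following an idea of Breuillard and Tointon [1]. Below, $K$ depends only on $k,p,K_0$, and $r$ is large in terms of these.

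Let $\mathcal O$ be the graph on the orbit $\Gamma o$ that joins distinct nodes at distance at most $2k$ in $\mathcal G(P)$. Every node of $V$ is within distance $k-1$ of this orbit, so $\mathcal O$ is connected. Its degree is at most $K$. For $s=\lfloor r/(2k)\rfloor$, its balls of radius $s$ have at most $K_0r^{5/2}\le s^3$ nodes.

Apply Proposition A.1 to the image of $\Gamma$ in the automorphism group of $\mathcal O$, with the class of $o$ as the given vertex. Paths in $\mathcal O/H$ lift to $\mathcal O$, so balls in the quotient are no larger than balls in $\mathcal O$. The bound on stabilizers then gives
$$|\Sigma|\le K,\qquad|\Sigma^s|\le Kr^{5/2}.$$
By Schreier's lemma, $\Lambda$ has a generating set $\Sigma_1\subseteq\Sigma^K$, which therefore has bounded size. Let $\Lambda=\Lambda_1\supseteq\Lambda_2\supseteq\cdots$ be the lower central series, and put $j=\lfloor r^{9/10}\rfloor$.

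Fix $x,y\in\Sigma_1$ and let $z=[x,y]$. The words $x^{i_1}y^{i_2}z^{i_3}$ with $0\le i_1,i_2,i_3\le j$ lie in $\Sigma^{Kj}\subseteq\Sigma^s$. There are at least $r^{27/10}>|\Sigma^s|$ triples of exponents, so two different triples $i,i'$ give the same element.

Modulo $\Lambda_3$, commutators are central and bilinear. Taking commutators of this element with $y$ and with $x$ gives $z^{i_1}\equiv z^{i_1'}$ and $z^{i_2}\equiv z^{i_2'}$. If $i_1=i_1'$ and $i_2=i_2'$, then $z^{i_3}=z^{i_3'}$ with $i_3\neq i_3'$. In every case, $z$ has order at most $j$ modulo $\Lambda_3$.

For $t\ge2$, the abelian group $\Lambda_t/\Lambda_{t+1}$ is generated by the commutators $[\dots[x_1,x_2],\dots,x_t]$ with entries in $\Sigma_1$. Commutation induces a bilinear map
$$\Lambda_t/\Lambda_{t+1}\times\Lambda/\Lambda_2\to\Lambda_{t+1}/\Lambda_{t+2}.$$
By induction on $t$, each of these generators has order at most $j$ in its quotient. Their number and their lengths are bounded, because $|\Sigma_1|$ and the step of $\Lambda$ are bounded. Hence $[\Lambda,\Lambda]=\Lambda_2\subseteq\Sigma^{Kj}$.

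Let $A$ be the preimage of $\Lambda$ in $\Gamma$. It is normal and has index at most $K_1$. Every $g\in[A,A]$ maps into $\Lambda_2$, so it moves $o$ by at most $Kj+\sqrt s$ in $\mathcal O$, and by at most $Kj$ in $\mathcal G(P)$.

Since $[A,A]$ is normal in $\Gamma$, the same bound holds at every node of $\Gamma o$. Every other node is within distance $k$ of that orbit, so it is moved by at most $Kj+2k\le r$. Thus all orbits of $[A,A]$ have diameter at most $r$. ∎
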